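\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\auc}{AUC}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Family}{\mathcal{F}}
\newcommand{\Predspace}{\mathcal{Z}}

\title{\bf A short proof of the propriety criterion\\ for rank-sum scoring functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Rank-sum scoring functions, among them the empirical area under the curve
  (AUC), reward a forecaster for ordering a collection of binary outcomes. We
  give a short proof of Byrne's criterion for such a function to be proper. If
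  a ranking is regarded as a set of ordered pairs, its expected score is a sum
  over that set, and the pairs with non-negative terms themselves form a
  ranking. Neither the rearrangement inequality nor a case analysis of ties is
  needed. The proof also shows that the original statement needs a small
  correction when marginal probabilities coincide, and supplies it.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Forecasts of several binary events are often judged only by the order in which
they place the events. One would like the score attached to an ordering to be
\emph{proper}, so that a forecaster can do no better in expectation than to
sort the events by their probabilities (section~\ref{sec:scoring}).

\citet{byrne2015} studied this question for the \emph{rank-sum} scoring
functions (section~\ref{sec:rank-sum}), which include the
Wilcoxon--Mann--Whitney statistic and the empirical AUC. His main theorem
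decides propriety by comparing two orderings: that of the marginal
probabilities, and that of the expected coefficients of the ranks. His proof
applies the rearrangement inequality to rankings without ties, and reaches the
others by averaging over all ways of breaking their ties. Related results in
machine learning are proved by examining the possible verdicts on each pair of
items (section~\ref{sec:earlier}).

This note gives a more direct proof (section~\ref{sec:proper}). The only
inequality it uses is that a sum over a subset of given terms is largest when
the subset consists of the non-negative ones. It covers arbitrary coefficients
and arbitrary families of distributions, with ties allowed in both the forecast
and the probabilities.

One point in the statement needs care. Byrne's argument characterises when
every optimal forecast is honest, whereas his definition of strict propriety
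also asks that every honest forecast be optimal. We characterise both
properties. They can differ, even for the AUC, but the original wording is
correct for families in which ties can be perturbed away
(section~\ref{sec:ties}). Section~\ref{sec:discussion} comments on the scope of
the method.

\section{Scoring of rank forecasts}
\label{sec:scoring}

\subsection{Scoring functions}

We work in the framework of \citet{byrne2015}, which follows
\citet{gneiting2011}. Let $\Family$ be a family of distributions for
$Y \in \{0,1\}^n$, and let $\Predspace$ be a set of forecasts. A \emph{scoring
  function} pays $s(y,z) \in \R$ for the forecast $z$ when $Y=y$. Call $z$
\emph{optimal} under $P$ if it maximises $\E_P[s(Y,z)]$ over $\Predspace$.

\begin{definition}
  \label{def:proper}
  Let $T$ assign to each $P \in \Family$ a non-empty set
  $T(P) \subseteq \Predspace$, thought of as the honest forecasts. Then $s$ is
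  \emph{$T$-proper} if, for all $P \in \Family$, every element of $T(P)$ is
  optimal under $P$. It is \emph{strictly $T$-proper} if, in addition, no other
  forecast is optimal.
\end{definition}

\subsection{Rank scoring}

Put $I = \{1,\ldots,n\}$. Our forecasts are the \emph{total preorders} on $I$:
the transitive relations $A \subseteq I \times I$ that contain $(i,j)$ or
$(j,i)$ for all $i,j \in I$. Their set is denoted $\Xi_n$. The pair $(i,j)$
belongs to $A$ when $i$ is ranked no higher than $j$, so a tie contributes both
$(i,j)$ and $(j,i)$. A vector $v \in \R^n$ \emph{induces} the total preorder
$\{(i,j) : v_i \le v_j\}$.

\begin{definition}
  The \emph{exact rank functional} $R(P)$ is the preorder induced by
  $\E_P[Y]$. The \emph{weak rank functional} is
  \begin{equation*}
    R^*(P) = \{A \in \Xi_n : A \subseteq R(P)\}.
  \end{equation*}
\end{definition}

Thus a forecast in $R^*(P)$ respects every strict inequality between marginal
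probabilities, and is free to separate equally likely events.

\section{Rank-sum scoring functions}
\label{sec:rank-sum}

The \emph{rank vector} of $A \in \Xi_n$ has coordinates
\begin{equation*}
  \rho_k(A) = \#\{i : (i,k) \in A\} - \#\{j : (k,j) \in A\}.
\end{equation*}
Given real functions $g$ and $\sigma = (\sigma_1,\ldots,\sigma_n)$ on
$\{0,1\}^n$, the associated \emph{rank-sum} scoring function is
\begin{equation}
  \label{eq:ranksum}
  s(y,A) = g(y) + \sum_{k=1}^n \sigma_k(y) \rho_k(A).
\end{equation}
We write $V_P$ for the preorder induced by $\E_P[\sigma(Y)]$.

\begin{example}[Wilcoxon--Mann--Whitney $u$ and AUC]
  Let $n_0(y)$ and $n_1(y)$ count the zeros and ones of $y$. The statistic $u$
  awards a point whenever a zero is ranked below a one, and half a point when
  they are tied:
  \begin{align*}
    u(y,A) &= \tfrac12 \sum_{j : y_j = 1} \, \sum_{i : y_i = 0}
    \bigl(1 + \ind_{(i,j) \in A} - \ind_{(j,i) \in A}\bigr) \\
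    &= \tfrac12 n_0(y) n_1(y) + \tfrac12 \sum_{j=1}^n y_j \rho_j(A).
  \end{align*}
  The second line adds the indicator terms with $y_i = y_j = 1$, which cancel
  by antisymmetry. Dividing by $n_0(y) n_1(y)$ gives the empirical AUC
  \citep{hanley1982},
  \begin{equation*}
    \auc(y,A) = \tfrac12 + \tfrac12 \sum_{j=1}^n \alpha_j(y) \rho_j(A),
    \qquad \alpha(y) = \frac{y}{n_0(y) n_1(y)},
  \end{equation*}
  with the convention that $\alpha(y) = 0$ when the denominator vanishes.
\end{example}

\subsection{Relation to earlier proofs}
\label{sec:earlier}

Theorem~3 of \citet{byrne2015} asserts that \eqref{eq:ranksum} is strictly
$R^*$-proper exactly when
\begin{equation}
  \label{eq:byrne}
  V_P \in R^*(P) \quad \text{for all } P \in \Family.
\end{equation}
(Our numbering and comments refer to the preprint, which we have not compared
with the journal version.) The work lies in a lemma that finds the maximisers
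of $\sum_k v_k \rho_k(A)$ in three steps. Total orders are handled by the
rearrangement inequality and its equality case. A symmetry argument then
expresses $\rho(A)$ as the mean rank vector of the total orders inside $A$.
Finally, containment of all these orders in the preorder induced by $v$ is
converted into containment of $A$. Rearrangement is also the tool in recent
treatments of related rank scores \citep{hilfiker2026,pu2026}.

The idea of optimising a ranking one pair at a time is older, and we borrow it.
It appears in \citet{cohen1999}, \citet{clemencon2008} and \citet{gao2011}. The
closest argument is that of \citet[section~2.2 and Lemma~3.1]{dembczynski2012},
who treat what is here the case $\sigma(y) = w(y)\,y$ with $w \ge 0$, including
the AUC. For each unordered pair they write the costs of the three verdicts
(below, above and tied) in terms of weighted joint probabilities. They then
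reduce the comparison of these costs to weighted marginals, and check that
sorting picks a cheapest verdict for every pair. That approach can be adapted
to general $\sigma$.

Our simplification is to sum over \emph{ordered} pairs, with the forecast
itself as the index set. There are then no verdicts to compare, since a tie is
just two terms that cancel. Nor is there a pairwise condition to translate back
into the language of \eqref{eq:byrne}: the preorder $V_P$ is precisely the set
of non-negative terms, so the inequality delivers the required containment
directly.

\subsection{Proper rank-sum scoring functions}
\label{sec:proper}

We need one identity. It is the familiar summation by parts on a directed
graph; see \citet{jiang2011} for the use of graph gradients and divergences in
ranking.

\begin{lemma}
  \label{lem:pairs}
  For all $v \in \R^n$ and $A \in \Xi_n$,
  \begin{equation*}
    \sum_{k=1}^n v_k \rho_k(A) = \sum_{(i,j) \in A} (v_j - v_i).
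  \end{equation*}
\end{lemma}
\begin{proof}
  Each $(i,j) \in A$ adds one to $\rho_j(A)$ and subtracts one from
  $\rho_i(A)$.
\end{proof}

Part (i) of the following theorem is the equivalence that Byrne's proof
establishes. Part (ii) deals with the other half of
Definition~\ref{def:proper}.

\begin{theorem}
  \label{thm:main}
  Let $s$ be a rank-sum scoring function. Under any distribution $P$,
  \begin{enumerate}
  \item[(i)] every optimal forecast lies in $R^*(P)$ if and only if
    $V_P \in R^*(P)$;
  \item[(ii)] every forecast in $R^*(P)$ is optimal if and only if
    $R(P) \subseteq V_P$.
  \end{enumerate}
  Hence $s$ is strictly $R^*$-proper if and only if $V_P = R(P)$ for all
  $P \in \Family$.
\end{theorem}
\begin{proof}
  Put $v = \E_P[\sigma(Y)]$ and give the pair $(i,j)$ the weight $v_j - v_i$.
  By Lemma~\ref{lem:pairs}, the expected score of $A$ is the constant
  $\E_P[g(Y)]$ plus the total weight $W(A)$ of its pairs. Since $V_P$ is the
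  set of pairs of non-negative weight,
  \begin{equation}
    \label{eq:chain}
    W(A) \le W(A \cap V_P) \le W(V_P),
  \end{equation}
  and the first inequality is strict unless $A \subseteq V_P$. So $V_P$ is
  optimal and contains every optimal forecast. This proves (i).

  A forecast $A \subseteq V_P$ includes every pair of positive weight, because
  $A$ is total and the reversed pair is outside $V_P$. Hence $W(A) = W(V_P)$,
  and the optimal forecasts are exactly those contained in $V_P$. As $R(P)$ is
  the largest member of $R^*(P)$, this proves (ii).
\end{proof}

For $u$ we have $\sigma(y) = y/2$, so $V_P = R(P)$ and $u$ is strictly
$R^*$-proper on every family. Byrne's sufficient conditions for the AUC (his
Theorems~4--6) also give equality of the two preorders. For completeness we
include them, with his arguments.

\begin{corollary}
  The AUC is strictly $R^*$-proper if each $P \in \Family$ satisfies one of the
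  following:
  \begin{enumerate}
  \item[(a)] $n_1(Y)$ is almost surely constant;
  \item[(b)] $Y_1,\ldots,Y_n$ are independent;
  \item[(c)] for some latent variable $Z$, the vectors $\E_P[Y \mid Z]$ and
    $\E_P[\alpha(Y) \mid Z]$ almost surely induce the same non-random preorder.
  \end{enumerate}
\end{corollary}
\begin{proof}
  Fix $i \ne j$, and put $D = Y_j - Y_i$ and $D' = \alpha_j(Y) - \alpha_i(Y)$.
  We need $\E_P[D]$ and $\E_P[D']$ to have the same sign in $\{-,0,+\}$. Under
  (a), either $D'$ is a fixed positive multiple of $D$ or both vanish. Under
  (b), with $K = \sum_{k \ne i,j} Y_k$, we have
  \begin{equation*}
    D' = \frac{D}{(K+1)(n-1-K)},
  \end{equation*}
  where the denominator is positive and independent of $D$. Under (c),
  $\E_P[D \mid Z]$ and $\E_P[D' \mid Z]$ share a non-random sign, which their
  expectations inherit.
\end{proof}

\subsection{Tied marginal probabilities}
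\label{sec:ties}

By Theorem~\ref{thm:main}, condition \eqref{eq:byrne} is necessary for strict
propriety, and is necessary and sufficient for all optimal forecasts to be
honest. However, it does not always imply propriety in the sense of
Definition~\ref{def:proper}, as a variant of Byrne's Example~3 shows.

\begin{example}
  Let $\Family = \{P\}$, where $P(1,1,0,0) = P(0,0,1,0) = \tfrac12$, and score
  by the AUC. Then
  \begin{equation*}
    \E_P[Y] = \bigl(\tfrac12, \tfrac12, \tfrac12, 0\bigr), \qquad
    \E_P[\alpha(Y)] = \bigl(\tfrac18, \tfrac18, \tfrac16, 0\bigr),
  \end{equation*}
  so $V_P \subseteq R(P)$ and \eqref{eq:byrne} holds. But
  $\rho(R(P)) = (1,1,1,-3)$ and $\rho(V_P) = (0,0,3,-3)$, which give
  \begin{equation*}
    \E_P[\auc(Y,R(P))] = \tfrac{17}{24} < \tfrac{18}{24} = \E_P[\auc(Y,V_P)].
  \end{equation*}
  The honest forecast $R(P)$ is therefore not optimal.
\end{example}

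For a general family, then, the equality in Theorem~\ref{thm:main} cannot be
relaxed to containment. The distinction disappears if ties can be broken in
either direction within $\Family$, and the original statement then holds as
written.

\begin{corollary}
  Suppose that whenever $P \in \Family$ and $\E_P[Y_i] = \E_P[Y_j]$ with
  $i \ne j$, the distribution $P$ is a limit of distributions $Q \in \Family$
  with $\E_Q[Y_i] < \E_Q[Y_j]$. Then a rank-sum scoring function is strictly
  $R^*$-proper if and only if \eqref{eq:byrne} holds.
\end{corollary}
\begin{proof}
  By Theorem~\ref{thm:main}, it suffices to deduce $R(P) \subseteq V_P$ from
  \eqref{eq:byrne}. Let $(i,j) \in R(P)$ with $i \ne j$. Then $P$ is a limit of
  distributions $Q \in \Family$ with $(j,i) \notin R(Q)$, where we take $Q = P$
  if there is no tie. By \eqref{eq:byrne}, $(j,i) \notin V_Q$, that is,
  $\E_Q[\sigma_i(Y)] < \E_Q[\sigma_j(Y)]$. In the limit, $(i,j) \in V_P$.
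\end{proof}

The hypothesis is vacuous for families without ties. It also holds for the
family of all distributions and the family of all product distributions. Let
$e_j$ be the $j$th unit vector: in the first case mix $P$ with a small point
mass at $e_j$, and in the second replace the vector of marginals $m$ by
$(1-\varepsilon)m + \varepsilon e_j$.

\section{Discussion}
\label{sec:discussion}

Lemma~\ref{lem:pairs} and inequality \eqref{eq:chain} use neither transitivity
nor totality of $A$. A forecaster allowed to submit any set of ordered pairs,
however inconsistent, could therefore do no better in expectation than $V_P$.
This explains why no argument about permutations is required: the unconstrained
problem already has a ranking as its largest solution.

The method does depend on the score being linear in the ranks. If the ranks are
first passed through a non-linear function, as in discounted cumulative gain,
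the score is in general no longer a sum over pairs, and the rearrangement
inequality remains the natural tool.

\end{document}
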